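# An integral test for the amplification of service noise in multiclass many-server queues with heavy-tailed batch arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiclass many-server queues in the modified Halfin–Whitt regime, with exponential service and patience times and Poisson arrivals of batches with a Pareto-type tail of index $\alpha\in(1,2)$. Arrivals fluctuate on the scale $n^{1/\alpha}$ and services only on the scale $n^{1/2}$. We ask whether two such systems, fed by the same arrivals, follow the same scaled path. Let the stationary Markov scheduling control have modulus of continuity $r^{1-\alpha/2}a(\log(1/r))$, where $a$ is nondecreasing and doubling. If $\int^\infty dt/(t\,a(t)^2)$ diverges, the paths agree in the limit, even when the control jumps across finitely many Lipschitz hypersurfaces. Suppose instead that the integral converges, that there are at least three classes, and that at least two classes abandon at a rate different from their service rate. Then every Lipschitz control is a uniform limit of controls with this modulus which amplify the service noise to order $n^{1/\alpha}$: in every subsequential limit, the two systems separate as soon as a queue forms and never meet again. The same test decides strong solvability of the limiting equation.

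## 1 Introduction

When the input to a many-server queue is heavy-tailed, the scaled state converges to a stochastic differential equation (SDE) driven by an $\alpha$-stable process [2, 13]; see also [9] for batch arrivals. Service and abandonment contribute no noise to this equation. Arapostathis, Hmedi, Pang and Sandrić [1] proved such a limit theorem, together with uniform ergodicity, for scheduling controls with a locally Lipschitz drift. Their proof represents the limit as a continuous function of the arrival process. Thus, to leading order, the arrivals determine the state.

For Brownian noise, the ergodic results of [1] need no regularity of the control, because measurable drifts give strong solutions [16]. One may therefore suspect that the Lipschitz condition in the stable case is only technical. We show that it can be removed from the limit theorem, in the sense that continuity almost everywhere suffices. However, the conclusion that the arrivals determine the state can then be false.

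We work with compound Poisson arrivals and exponential service and patience times. We compare two systems with the same arrivals, policy and initial state, and independent service and patience times. For moduli $r^{1-\alpha/2}a(\log(1/r))$, with $a$ nondecreasing and doubling, the deciding condition is
$$\int_1^\infty\frac{dt}{t\,a(t)^2}=\infty. \tag{D}$$
Under (D), the scaled difference of the two systems vanishes, also for controls that have this modulus only piecewise (Theorem 2). This covers threshold policies for every $\alpha\in(1,2)$. If (D) fails, there are at least three classes, and at least two have unequal service and abandonment rates, we construct controls under which the systems separate immediately once a queue forms (Theorem 3). For three or more classes this gives a necessary and sufficient condition (Corollary 1). For example, $r^{1-\alpha/2}(\log\log(1/r))^q$ passes the test exactly when $q\le1/2$.

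The closest earlier results concern the SDE alone. Priola [15] and Chen, Zhang and Zhao [5] proved pathwise uniqueness for Hölder exponents above $1-\alpha/2$. Zhang [17] allowed jump discontinuities in dimension $m$, for symmetric noise with $\alpha>2m/(m+1)$. Hess-Childs and Rowan [7] constructed time-dependent drifts for which pathwise uniqueness fails under Brownian and fractional noise, and asked about stable noise. Corollary 2 gives an exact test, within the above family of moduli, for time-independent drifts and stable noise with $\alpha\in(1,2)$.

Nonuniqueness for the SDE does not by itself imply that the queues separate, since a pair of identical solutions is always a candidate limit. We therefore prove a Foster–Lyapunov inequality for the pair of queues, valid down to distances slightly below the size of the service noise.

The mechanism is the one called spontaneous stochasticity in the Kraichnan model of turbulence [4, 12]. We borrow Zvonkin's transformation [18, 15], the use of convex combinations of solutions [10], perturbed test functions [14], and negative powers of the distance as Lyapunov functions for two-point motions [3].

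### 1.1 Organization of the paper

Section 2 describes the model, and Section 3 contains the limit theorem. Section 4 treats controls under which the service noise is negligible, and Section 5 constructs controls which amplify it.

### 1.2 Notation

We write $e=(1,\dots,1)'$, $e_i$ for the coordinate vectors, and $\mathscr B_R$ for the ball of radius $R$ about the origin. Let
$$D_hf(x):=f(x+h)-f(x),\qquad \mathfrak d f(x;h):=D_hf(x)-\nabla f(x)h,$$
where $\nabla f$ is the Jacobian matrix. The positive constants $c$ and $C$ may change from line to line and never depend on $n$.

## 2 The model

Let $m\ge2$, let $\mathscr K_+:=\{x\in\mathbb R^m:\langle e,x\rangle>0\}$, and let $\Delta$ be the simplex of probability vectors. A *control* is a Borel map $v\colon\mathscr K_+\to\Delta$. The limiting equation is
$$dX_t=b_v(X_t)\,dt+dL_t,\qquad b_v(x):=\ell-Mx+\langle e,x\rangle^+(M-\Gamma)v(x). \tag{1}$$
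The following hypotheses hold throughout.

**(A1)** $\ell\in\mathbb R^m$, $M=\operatorname{diag}(\mu_i)$ with $\mu_i>0$, and $\Gamma=\operatorname{diag}(\gamma_i)$ with $\gamma_i\ge0$.

**(A2)** $L$ is a mean zero $\alpha$-stable Lévy process, $\alpha\in(1,2)$, whose Lévy measure $\nu$ is not carried by a proper linear subspace.

This includes the anisotropic noise of [1]. The generator of $L$ is $\mathfrak If(x)=\int\mathfrak df(x;h)\,\nu(dh)$. It multiplies $\mathrm e^{\mathrm i\langle\xi,x\rangle}$ by $-\psi(\xi)$, where
$$c|\xi|^\alpha\le\operatorname{Re}\psi(\xi)\le|\psi(\xi)|\le C|\xi|^\alpha.$$
Let $P_t$ and $p_t$ be the semigroup and density of $L$. The small jumps of $L_1$ have a Schwartz density, and the independent remainder has a finite mean. By scaling,
$$\int\bigl(1+t^{-1/\alpha}|y|\bigr)|\nabla^jp_t(y)|\,dy\le Ct^{-j/\alpha},\qquad j=1,2. \tag{2}$$

Under (A2), an SDE with additive noise $L$ and bounded Borel drift has a weak solution from every point, unique in law [8]. By localization [6, Section 4.6] and linear growth, this holds for (1) under every control.

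Whenever queues are mentioned, we also assume the following.

**(A3)** Batches of class $i$ arrive as independent Poisson streams of rate $n\lambda_i/\mathbb EB_i$. Their sizes are independent copies of a positive integer variable $B_i$ with
$$\mathbb P(B_i>y)=c_iy^{-\alpha}+O(y^{-\alpha-1}),\qquad c_i>0.$$
Service and patience times are exponential with rates $\mu_i$ and $\gamma_i$. The loads $\rho_i:=\lambda_i/\mu_i>0$ sum to one, and there are $s_n:=\lceil n+\beta n^{1/\alpha}\rceil$ servers, with $\beta\in\mathbb R$. In (1) we take $\ell=-\beta\lambda$, and $\nu$ has density $(\alpha c_i\lambda_i/\mathbb EB_i)\,y^{-1-\alpha}$ on each half-axis $\{ye_i:y>0\}$.

Set
$$\varepsilon_n:=n^{-1/\alpha},\qquad \delta_n:=\sqrt n\,\varepsilon_n=\varepsilon_n^{1-\alpha/2}.$$
These are the scaled sizes of one customer and of the service noise. Let $X^n$ be the vector of headcounts, centered at $s_n\rho$ and multiplied by $\varepsilon_n$.

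A preemptive work-conserving Markov policy specifies a feasible scaled queue vector $q^n(x)\ge0$ with $\langle e,q^n(x)\rangle=\langle e,x\rangle^+$. A sequence of policies *implements* $v$ if
$$q^n(x)=\langle e,x\rangle^+v(x)+O(\varepsilon_n)$$
uniformly on bounded sets. Rounding gives such policies, as in [1, Section 5]. Under them,
$$X^n_t=X^n_0+\int_0^tb^n(X^n_s)\,ds+L^n_t+S^n_t. \tag{3}$$
Here $L^n$ is the compensated arrival process, with Lévy measure $\nu_n$ and generator $\mathfrak I_n$. The process $S^n$ is the compensated sum of the departures, which are jumps $-\varepsilon_ne_i$ at rates $d_i^n(x)$. The drift is
$$b^n(x)=\varepsilon_n(n-s_n)\lambda-Mx+(M-\Gamma)q^n(x).$$
Thus $|b^n(x)|\le C(1+|x|)$, and uniformly on bounded sets,
$$b^n=b_v+O(\varepsilon_n),\qquad d_i^n=n\lambda_i(1+o(1)). \tag{4}$$

**Definition 1.** *Twin systems* $(X^n,Y^n)$ have the same arrivals and policy, and independent service and patience times. The service noise is *negligible under $v$* if
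$$\sup_{t\le T}|X^n_t-Y^n_t|\to0\quad\text{in probability}$$
for every $T$, every sequence of policies implementing $v$, and every convergent sequence of initial states $X^n_0=Y^n_0$.

**Definition 2.** Fix a continuous nondecreasing $a\colon[1,\infty)\to[1,\infty)$ with $a(2t)\le Ca(t)$, and let
$$N(r):=\max\{1,\log_2(2/r)\},\qquad \omega(r):=r^{1-\alpha/2}a(N(r)),\qquad \Lambda(t):=t\,a(t)^2.$$
A map $v$ is *$\omega$-continuous* if $|v(x)-v(y)|\le C_R\,\omega(|x-y|)$ on the part of its domain in $\mathscr B_R$, for every $R$. It is *piecewise $\omega$-continuous* if this is required only when the segment $[x,y]$ misses a finite union $\Sigma_R$ of Lipschitz hypersurfaces. A Lipschitz hypersurface is a rotated graph of a Lipschitz function on $\mathbb R^{m-1}$.

The doubling property gives
$$a(t)\le C(1+|t-t'|)^Ca(t'),\qquad t,t'\ge1. \tag{5}$$
We use (5) without comment when summing $a(k)$ against geometric weights.

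**Lemma 1.** *We have $\nu_n(|h|>r)\le Cr^{-\alpha}$ for all $r>0$, and*
$$\|\mathfrak I_nf-\mathfrak If\|_\infty\le C\delta_n^2\|\nabla^2f\|_\infty,\qquad f\in C_b^2(\mathbb R^m).$$

*Proof.* The first bound follows from (A3) and $n\varepsilon_n^\alpha=1$. With $g(y):=\mathfrak df(x;ye_i)$, class $i$ contributes
$$\frac{n\lambda_i}{\mathbb EB_i}\int_0^\infty\varepsilon_ng'(\varepsilon_ny)\,\mathbb P(B_i>y)\,dy$$
to $\mathfrak I_nf(x)$. Replacing $\mathbb P(B_i>y)$ by $c_iy^{-\alpha}$ gives exactly its contribution to $\mathfrak If(x)$. Since $|g'(y)|\le y\|\nabla^2f\|_\infty$ and $\int_0^\infty y\,|\mathbb P(B_i>y)-c_iy^{-\alpha}|\,dy<\infty$, the error is at most $Cn\varepsilon_n^2\|\nabla^2f\|_\infty$. ∎

In particular, $L^n\Rightarrow L$ in the $J_1$ topology. Also, for nondecreasing $g\ge0$,
$$\int g(|h|)\,\nu_n(dh)\le C\int_0^\infty g(r)r^{-1-\alpha}\,dr. \tag{6}$$

## 3 A limit theorem for discontinuous controls

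For bounded Borel $f$, define
$$\|f\|_*:=\Bigl(\int_0^1\bigl\|P_t|f|^2\bigr\|_\infty\,dt\Bigr)^{1/2}.$$
This seminorm is monotone in $|f|$, is translation invariant, and satisfies Minkowski's integral inequality.

**Lemma 2.** *Let $X_t=x+\int_0^tA_s\,ds+L_t$, with $A$ progressively measurable and $|A|\le B$. Then*
$$\mathbb E\int_0^T|f(X_t)|^2\,dt\le C_{B,T}\|f\|_*^2.$$
*In particular, $X$ spends no time in any given Lebesgue null set.*

*Proof.* For $g\in C_b^2$, Itô's formula gives
$$\mathbb Eg(X_t)=P_tg(x)+\int_0^t\mathbb E\bigl[\nabla P_{t-s}g(X_s)A_s\bigr]\,ds.$$
By (2), both sides are integrals of $g$ against finite signed measures, so the identity extends to bounded Borel $g$. Apply it to the translates of $|f|^2$. With $\phi(t):=\sup_z\mathbb E|f(X_t+z)|^2$, we get
$$\phi(t)\le\bigl\|P_t|f|^2\bigr\|_\infty+CB\int_0^t(t-s)^{-1/\alpha}\phi(s)\,ds.$$
Multiply by $\mathrm e^{-\kappa t}$ and integrate over $t>0$. Since $\alpha>1$, the last term is absorbed when $\kappa$ is large. The claim follows because $\|P_t|f|^2\|_\infty$ is nonincreasing in $t$. ∎

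**Theorem 1.** *Let $v$ be continuous almost everywhere, let the policies implement $v$, and let $X_0^n=Y_0^n\to x$. Then $(X^n,Y^n,L^n)$ is $J_1$-tight. In every limit point $(X,Y,L)$, both $X$ and $Y$ solve (1) from $x$ with the noise $L$. In particular, $X^n$ converges in law to the weak solution of (1).*

*Proof.* By (4), the martingale $S^n$, stopped when $X^n$ leaves $\mathscr B_R$, has variance $O(\delta_n^2)$ on $[0,T]$. Gronwall's lemma in (3) and the tightness of $L^n$ give, for each $r>0$,
$$\begin{aligned}
&\lim_{R\to\infty}\limsup_n\,\mathbb P\Bigl(\sup_{t\le T}|X^n_t|\ge R\Bigr)=0,\\
&\lim_{s\downarrow0}\limsup_n\,\mathbb P\Bigl(\sup_{t\le s}|X^n_t-X^n_0|\ge r\Bigr)=0.
\end{aligned} \tag{7}$$
Both limits are uniform over bounded sets of initial states. Hence $S^n\to0$ locally uniformly in probability, and the integral in (3) is tight with continuous limits. The same holds for $Y^n$, which proves tightness.

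Future increments of $L^n$ are independent of the past of the triple, and this property passes to the limit. Moreover, $X_t=x+\int_0^tA_s\,ds+L_t$ with $|A_s|\le C(1+|X_s|)$. By Lemma 2 and stopping, $X$ spends no time at discontinuities of $b_v$. Skorohod's representation, (4) and dominated convergence then give $\int_0^tA_s\,ds=\int_0^tb_v(X_s)\,ds$. The argument for $Y$ is identical. ∎

Consequently, for such $v$, pathwise uniqueness for (1) implies that the service noise is negligible.

## 4 Controls under which the service noise is negligible

**Lemma 3.** *Let $b\colon\mathbb R^m\to\mathbb R^m$ be bounded and Borel. Suppose that, for a finite union $\Sigma$ of Lipschitz hypersurfaces,*
$$|D_hb|\le C\omega(|h|)+C\,\mathbf 1\{\operatorname{dist}(\cdot,\Sigma)\le|h|\},\qquad |h|\le1. \tag{8}$$
*Then there are $\kappa>0$ and a bounded $C^1$ map $U$, with $\|\nabla U\|_\infty\le1/2$, such that the following hold.*

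(a) *If $X$ is as in Lemma 2 and $A_t=b(X_t)$ before a stopping time $\tau$, then up to $\tau$,*
$$d\bigl(X_t+U(X_t)\bigr)=\kappa U(X_t)\,dt+dL_t+\int D_hU(X_{t-})\,\widetilde{\mathcal N}(dt,dh),$$
*where $\widetilde{\mathcal N}$ is the compensated jump measure of $L$.*

(b) *For $|h|\le1$ we have $|D_h\nabla U|\le C|h|^{\alpha/2}a(N(|h|))+g_h$, where $g_h(x)\ge0$ is jointly measurable and $\int_{|h|\le1}\|g_h\|_*^2\,\nu(dh)<\infty$.*

*Proof.* Let $R_\kappa:=\int_0^\infty\mathrm e^{-\kappa t}P_t\,dt$. By (2), $\nabla R_\kappa$ is convolution with a kernel $k$ satisfying $\|k\|_{L^1}\le C\kappa^{1/\alpha-1}$. Choose $\kappa$ so that $\|b\|_\infty\|k\|_{L^1}\le1/4$. By contraction, the equation
$$f=b+(\nabla R_\kappa f)\,b$$
has a bounded Borel solution. Set $U:=R_\kappa f$. Then $\|\nabla U\|_\infty\le1/3$, and $\nabla U$ is uniformly continuous.

Mollifications $U_j$ and $f_j$ satisfy $\mathfrak IU_j=\kappa U_j-f_j$. Also, $U_j\to U$ in $C_b^1$, and $f_j\to f$ boundedly almost everywhere. Apply Itô's formula to $U_j(X)$ and pass to the limit, using Lemma 2 for the term $f_j(X)$. This proves (a).

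For (b), write $g\prec(s,s')$ if $\|(|g|-Cs)^+\|_*\le Cs'$. Such bounds are preserved by translations, and can be added and integrated. Fix $\vartheta$ with
$$1-\alpha/2<\vartheta<\min\{1/2,\,2-\alpha\}.$$
The $r$-neighborhood of a Lipschitz graph meets each vertical line in a set of length at most $Cr$. Integrating first along these lines shows that $P_t$ of its indicator is at most $Cr\|\nabla p_t\|_{L^1}\le Crt^{-1/\alpha}$. Hence the indicator has seminorm at most $Cr^{1/2}$. It follows that $D_hb\prec(\omega(|h|),|h|^\vartheta)$ for all $h$.

The equation for $f$ gives
$$|D_hf|\le2|D_hb|+\|b\|_\infty\,|k|*|D_hf|.$$
Iterating, we obtain $D_hf\prec(\omega(|h|),|h|^\vartheta)$.

Next, $\nabla^jP_tf=(-1)^j\int D_yf\otimes\nabla^jp_t(y)\,dy$ for $j=1,2$, and $\omega(r)\le C(1+r/s)\omega(s)$. Thus (2) yields
$$\nabla^jP_{s^\alpha}f\prec\bigl(s^{-j}\omega(s),\,s^{\vartheta-j}\bigr),\qquad s\le1.$$
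In the integral defining $D_h\nabla U$, use $j=1$ for $t\le|h|^\alpha$. For $|h|^\alpha<t\le1$, use $j=2$ and integrate along the segment $[0,h]$. The range $t>1$ contributes $O(|h|)$. Since $\vartheta<2-\alpha$, the result is
$$D_h\nabla U\prec\bigl(|h|^{\alpha-1}\omega(|h|),\,|h|^{\alpha-1+\vartheta}\bigr).$$
This proves (b), because $2(\alpha-1+\vartheta)>\alpha$. ∎

**Theorem 2.** *Assume (D), and let $v$ be piecewise $\omega$-continuous. Then (1) has a pathwise unique strong solution from every point, and the service noise is negligible under $v$.*

*Proof.* By Theorem 1 and the Yamada–Watanabe theorem [11], it suffices to prove pathwise uniqueness.

Let $X$ and $Y$ be solutions with the same noise and starting point. Let $\tau$ be the first time either leaves $\mathscr B_R$, and set both drifts to zero after $\tau$. Let $b$ be $b_v$ multiplied by a smooth cutoff equal to one on $\mathscr B_R$. Then $b$ satisfies (8). Across $\partial\mathscr K_+$ this is due to the factor $\langle e,x\rangle^+$.

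Put $Z:=X+U(X)-Y-U(Y)$, so that $|Z|$ and $|X-Y|$ are comparable. Up to $\tau$,
$$dZ_t=\kappa\bigl(U(X_t)-U(Y_t)\bigr)dt+\int G_{t-}(h)\,\widetilde{\mathcal N}(dt,dh),$$
where $G_t(h):=D_hU(X_t)-D_hU(Y_t)$. With $X^s:=sX+(1-s)Y$, we have
$$|G_t(h)|\le|h|,\qquad |G_t(h)|^2\le C|Z_t|^2\int_0^1|D_h\nabla U(X^s_t)|^2\,ds.$$
Use the first bound for $|h|\le\min\{1,|Z_t|^{2/(2-\alpha)}\}$ and the second for all other $h$. Lemma 3(b) and the doubling property give
$$\int|G_t(h)|^2\,\nu(dh)\le C|Z_t|^2\bigl(\Lambda(N(|Z_t|))+H_t\bigr),$$
where
$$H_t:=\int_0^1\int_{|h|\le1}g_h(X_t^s)^2\,\nu(dh)\,ds.$$
Lemma 2 applies to each $X^s$, so $\mathbb E\int_0^TH_t\,dt<\infty$.

By (5), the function $y\mapsto y\Lambda(N(\sqrt y))$ is comparable to a continuous nondecreasing function $\phi$. The drift of $|Z|^2$ is at most $C\phi(|Z|^2)(1+H)$. For $\epsilon>0$, the function $F_\epsilon(y):=\int_0^y(\epsilon+\phi(s))^{-1}ds$ is concave. Therefore
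$$\mathbb EF_\epsilon(|Z_{t\wedge\tau}|^2)\le C\,\mathbb E\int_0^t(1+H_s)\,ds,$$
with $C$ independent of $\epsilon$. By (D), $F_\epsilon(y)\uparrow\infty$ as $\epsilon\downarrow0$ for every $y>0$. Thus $Z_{t\wedge\tau}=0$ almost surely, and we let $R\to\infty$. ∎

In one degenerate case no modulus is needed, by a classical one-dimensional argument.

**Proposition 1.** *Suppose that $\gamma_i\ne\mu_i$ for at most one class. Then pathwise uniqueness holds for (1) under every control. Hence the service noise is negligible under every control that is continuous almost everywhere.*

*Proof.* Say $\gamma_i=\mu_i$ for $i\ge2$. These coordinates solve linear equations, so they agree for two solutions $X,Y$ with the same noise and starting point. The difference of the first coordinates is absolutely continuous, so the coordinatewise maximum $X\vee Y$ also solves (1). By uniqueness in law, $X\vee Y$ has the same law as $X$ and as $Y$. This forces $X=Y$. ∎

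## 5 Controls which amplify the service noise

In Lemmas 4–6 we assume that $m\ge3$ and that $\gamma_i\ne\mu_i$ for at least two classes. Then the image of $e^\perp$ under $M-\Gamma$ contains a plane $E$. Fix a linear map $\Xi\colon E\to e^\perp$ with $(M-\Gamma)\Xi=I$ on $E$.

Let $v_0$ be a control which is Lipschitz on bounded subsets of $\mathscr K_+$ and whose coordinates are bounded away from zero. Then $b_0:=b_{v_0}$ is locally Lipschitz.

### 5.1 The control

We list $2m$ pairs $(\xi_k,w_k)$ of orthogonal unit vectors, with $w_k\in E$.

- In four pairs, $\xi_k\in E$ makes an angle $0$, $\pi/4$, $\pi/2$ or $3\pi/4$ with a fixed axis.
- In the other $2(m-2)$ pairs, $\xi_k$ runs over an orthonormal basis of $E^\perp$ and $w_k$ over an orthonormal basis of $E$, in all combinations.

Let $z$ be a unit vector whose projection on $E$ has squared length $s$. Summing over the two groups gives
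$$\sum_{k=1}^{2m}\langle\xi_k,z\rangle^2\bigl(1-3\langle w_k,z\rangle^2\bigr)=\bigl(2s-\tfrac32s^2\bigr)+(1-s)(2-3s)=\tfrac12+\tfrac32(1-s)^2. \tag{9}$$

Extend the list periodically to all $k\ge1$, and define
$$\varphi_k(x):=\frac{a(k)\cos\langle2^k\xi_k,x\rangle}{\sqrt{\operatorname{Re}\psi(2^k\xi_k)}},\qquad u_k(x):=\frac{a(k)\sin\langle2^k\xi_k,x\rangle}{2^k\sqrt{\operatorname{Re}\psi(2^k\xi_k)}}\,w_k,\qquad \bar u:=\sum_{k\ge1}u_k.$$
Then $\nabla u_k=\varphi_kw_k\xi_k'$, and
$$\|\nabla^ju_k\|_\infty\le Ca(k)2^{k(j-1-\alpha/2)},\qquad j=0,1,2. \tag{10}$$
The same bounds hold for $\mathfrak Iu_k$ with an extra factor $2^{k\alpha}$. Hence $\bar u$, $\nabla\bar u$ and $\mathfrak I\bar u$ are bounded. Fix $p$ with $\max\{\alpha/3,\alpha-1\}<p<\alpha/2$. Splitting the series at $k=N(|h|)$ shows that, for $|h|\le1$,
$$|D_h\mathfrak I\bar u|\le C\omega(|h|),\qquad |D_h\nabla\bar u|\le C|h|^{\alpha-1}\omega(|h|)\le C|h|^p. \tag{11}$$

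Let $\zeta(x):=\exp(-|x|^2-1/\langle e,x\rangle)$ on $\mathscr K_+$, and $\zeta:=0$ elsewhere. For $\eta\in(0,1)$ put
$$u:=\eta\zeta\bar u,\qquad \Phi(x):=x+u(x),\qquad b:=(I+\nabla u)^{-1}\bigl(b_0-\eta\zeta\,\mathfrak I\bar u\bigr). \tag{12}$$
We always take $\eta$ small enough that $\|\nabla u\|_\infty\le1/8$. The control is
$$v(x):=v_0(x)+\frac{\Xi\bigl(b(x)-b_0(x)\bigr)}{\langle e,x\rangle},\qquad x\in\mathscr K_+. \tag{13}$$

Let $\mathscr A_n$ be the generator of $X^n$ under policies implementing $v$. To treat the SDE at the same time, we allow $n=\infty$. In that case $(X^n,Y^n)$ is any pair of solutions of (1) with common noise, $\nu_n=\nu$, $b^n=b_v$, and there are no departures. We write $\bar a_n:=a(N(\varepsilon_n))$, and read $\varepsilon_n$, $\delta_n$ and $\delta_n\bar a_n$ as zero when $n=\infty$.

**Lemma 4.** *For small $\eta$, (13) defines an $\omega$-continuous control with $b_v=b$ and $|v-v_0|\le C\eta$. For each $R$ and all large $n\le\infty$,*
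$$|\mathscr A_n\Phi(x)-\mathscr A_n\Phi(y)|\le C_R\bigl(|x-y|+\delta_n\bar a_n\bigr),\qquad x,y\in\mathscr B_R. \tag{14}$$

*Proof.* We have
$$b-b_0=-(I+\nabla u)^{-1}\bigl((\nabla u)b_0+\eta\zeta\,\mathfrak I\bar u\bigr).$$
This vanishes outside $\mathscr K_+$. It takes values in $E$, because $\mathfrak I\bar u$ does and the range of $\nabla u$ lies in $E$. Both $\zeta/\langle e,x\rangle$ and $\nabla\zeta/\langle e,x\rangle$ extend by zero to Schwartz functions. The assertions about $v$ now follow from (11) and the linear growth of $b_0$.

By (12),
$$\mathscr A_\infty\Phi=(I+\nabla u)b+\mathfrak Iu=b_0+\eta\bar u\,\mathfrak I\zeta+\eta\int D_h\zeta\,D_h\bar u\,\nu(dh).$$
The gradient of the last integrand is $O((|h|\wedge1)^{1+p})$, and $1+p>\alpha$. Thus $\mathscr A_\infty\Phi$ is locally Lipschitz.

For finite $n$, let $g=\zeta u_k$. By (10),
$$|\mathfrak dg(x;h)|\le Ca(k)2^{-k(1+\alpha/2)}\min\{4^k|h|^2,\,2^k|h|\}.$$
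Together with Lemma 1 and (6), this gives
$$|\mathfrak I_ng-\mathfrak Ig|+n|\mathfrak dg(\cdot\,;-\varepsilon_ne_i)|\le Ca(k)2^{-k(1+\alpha/2)}\min\{\delta_n^24^k,\,2^{k\alpha}\}.$$
The two terms in the last minimum agree when $2^k=1/\varepsilon_n$, and the sum over $k$ is $O(\delta_n\bar a_n)$. By (4), $\mathscr A_n\Phi-\mathscr A_\infty\Phi=O(\delta_n\bar a_n)$ on $\mathscr B_R$. This proves (14). ∎

### 5.2 A Foster–Lyapunov inequality for the twin systems

Let $Z^n:=\Phi(X^n)-\Phi(Y^n)$. At a state $(x,y)$, write
$$z:=\Phi(x)-\Phi(y),\qquad r:=|z|,\qquad G(h):=D_hu(x)-D_hu(y).$$
Then $r/2\le|x-y|\le2r$ and $|x-y-z|\le C\eta r$. An arrival of size $h$ changes $(x,z)$ by $(h,G(h))$. By the bound on $\nabla u$ and (11),
$$|G(h)|\le r/2,\qquad |G(h)|\le Cr(|h|\wedge1)^p. \tag{15}$$

For smooth $V$, the process $V(X^n,Z^n)$ has drift
$$\begin{aligned}
\mathscr G_nV={}&\nabla_xV\,b^n(x)+\nabla_zV\bigl(\mathscr A_n\Phi(x)-\mathscr A_n\Phi(y)\bigr)\\
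&+\int\mathfrak dV\bigl((x,z);(h,G(h))\bigr)\,\nu_n(dh)+\mathscr R_nV.
\end{aligned} \tag{16}$$
Here $\mathscr R_nV$ is the sum, over the $2m$ possible departures, of the rate times $\mathfrak dV$ at the corresponding jump. Each such jump has length at most $3\varepsilon_n$ and moves $z$ by at least $\varepsilon_n/2$. When $n=\infty$, Itô's formula for $\Phi$ follows by mollification, since $1+p>\alpha$.

Define $\Theta_{kl}:=\int D_h\varphi_k\,D_h\varphi_l\,\nu(dh)$. Expand the cosines, and use $\int|\mathrm e^{\mathrm i\langle\xi,h\rangle}-1|^2\nu(dh)=2\operatorname{Re}\psi(\xi)$ and the Cauchy–Schwarz inequality. This shows that $\Theta_{kl}-a(k)^2\mathbf 1_{k=l}$ is a sum of at most four exponentials with coefficients $O(a(k)a(l))$. Their frequencies have length between $2^{(k\vee l)-1}$ and $2^{(k\vee l)+1}$. Dividing each coefficient by the symbol gives real functions $\chi_{kl}$ with
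$$\mathfrak I\chi_{kl}=a(k)^2\mathbf 1_{k=l}-\Theta_{kl},\qquad \|\nabla^j\chi_{kl}\|_\infty\le Ca(k)a(l)2^{(j-\alpha)(k\vee l)},\quad j\le2. \tag{17}$$
In particular, $\sum_{k,l}\|\chi_{kl}\|_{C^1}<\infty$.

Fix a smooth $\theta\colon[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $z\ne0$, set
$$V_0(z):=\frac1{|z|},\qquad \sigma_k(z):=\theta(2^k|z|)\langle\xi_k,z\rangle w_k,\qquad g_{kl}:=\langle\sigma_k,(\nabla^2V_0)\sigma_l\rangle.$$
The Lyapunov function is
$$V(x,z):=V_0(z)+\chi(x,z),\qquad \chi(x,z):=\tfrac12\eta^2\zeta(x)^2\sum_{k,l}\chi_{kl}(x)g_{kl}(z).$$
We have $|\nabla^jg_{kl}|\le Cr^{-1-j}$ for $j\le2$, and $g_{kl}=0$ when $2^{k\vee l}r\ge2$. Therefore
$$|\nabla_x^i\nabla_z^j\chi|\le C\eta^2r^{-1-j}\quad(i\le1,\ j\le2),\qquad |\nabla_x^2\chi|\le Cr^{-2}. \tag{18}$$
For small $\eta$, it follows that $1/(2r)\le V\le2/r$.

**Lemma 5.** *Let $\eta$ be sufficiently small. For each $R$ there is a constant $C'$ such that*
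$$r\,\mathscr G_nV\le-c\,\eta^2\zeta(x)^2\Lambda(N(r))+C'\Bigl(1+\frac{\delta_n\bar a_n}{r}+\frac{\delta_n^2}{r^2}\Bigr) \tag{19}$$
*for all large $n\le\infty$ and all $x,y\in\mathscr B_R$ with $r>6\varepsilon_n$.*

*Proof.* In this proof, $c$ and $C$ do not depend on $\eta$ or $R$, while $C'$ may. Write $N:=N(r)$ and $S:=\eta\zeta(x)\sqrt{\Lambda(N)}$, and let $\|\cdot\|_n$ be the norm of $L^2(\nu_n)$.

By (4), (14) and (18), the first two terms and the last term in (16) are bounded in total by
$$C'\bigl(r^{-1}+\delta_n\bar a_nr^{-2}+\delta_n^2r^{-3}\bigr).$$
It remains to estimate the integral.

*Step 1: linearization of $G$.* Let
$$G^0(h):=\eta\zeta(x)\sum_kD_h\varphi_k(x)\,\sigma_k(z).$$
We claim that
$$\|G^0\|_n\le CrS,\qquad \|G-G^0\|_n\le Cr\bigl((\eta+N^{-1/2})S+1\bigr). \tag{20}$$

Put $f_k(h):=2^{-k\alpha/2}(2^k|h|\wedge1)$. Then $|D_h\varphi_k|\le Ca(k)f_k(h)$, and (6) gives
$$\int f_kf_l\,d\nu_n\le C2^{-(1-\alpha/2)|k-l|}.$$
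Hence
$$\Bigl\|\sum_{k<N}|D_h\varphi_k(x)|\Bigr\|_n\le C\sqrt{\Lambda(N)}. \tag{21}$$
This proves the first bound in (20).

Since $\bar u$ is bounded and Lipschitz, the product rule for differences gives
$$G(h)=\eta\zeta(x)\bigl(D_h\bar u(x)-D_h\bar u(y)\bigr)+O\bigl(r(|h|\wedge1)\bigr).$$
Use Taylor's formula when $2^kr\le1$, and bound each term separately otherwise. By (10),
$$\begin{aligned}
&\bigl|D_hu_k(x)-D_hu_k(y)-\theta(2^kr)D_h\nabla u_k(x)(x-y)\bigr|\\
&\qquad\le Cr\,a(k)f_k(h)\min\{2^kr,(2^kr)^{-1}\}.
\end{aligned}$$
The $L^2(\nu_n)$ norms of these errors sum to at most $Cr\,a(N)=CrN^{-1/2}\sqrt{\Lambda(N)}$. By (21), replacing $x-y$ by $z$ in the linear terms costs at most $C\eta r\sqrt{\Lambda(N)}$. This proves (20).

*Step 2: the function $V_0$.* Since $3p>\alpha$ and $1+p>\alpha$, (6) and (15) give
$$\int|G|^3\,d\nu_n\le Cr^3,\qquad \int(|h|\wedge1)|G|\,d\nu_n\le Cr. \tag{22}$$
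Expand $V_0$ to second order, and replace $G$ by $G^0$ using (20). The total error is at most
$$Cr^{-1}\bigl((\eta+N^{-1/2})S^2+S+1\bigr)\le r^{-1}(C\eta S^2+C').$$
The last inequality uses that $S\le C'$ when $N\le\eta^{-2}$.

Next,
$$\int D_h\varphi_kD_h\varphi_l\,\nu_n(dh)=\mathfrak I_n(\varphi_k\varphi_l)-\varphi_k\mathfrak I_n\varphi_l-\varphi_l\mathfrak I_n\varphi_k.$$
For $k,l<N$, Lemma 1 shows that this differs from $\Theta_{kl}$ by at most $C\delta_n^2r^{-2}\|\varphi_k\|_\infty\|\varphi_l\|_\infty$. Since $\sum_k\|\varphi_k\|_\infty<\infty$, we obtain
$$\int\mathfrak dV_0(z;G)\,d\nu_n\le\tfrac12\eta^2\zeta^2\sum_{k,l}\Theta_{kl}g_{kl}+\frac{C\eta S^2+C'}r+\frac{C\delta_n^2}{r^3}. \tag{23}$$

*Step 3: the corrector.* The remainder $\mathfrak d\chi((x,z);(h,G))$ is the sum of the remainder in $x$ alone, the remainder in $z$ alone, and a mixed second difference. By (18), the last two are at most $C\eta^2r^{-3}|G|^2$ and $Cr^{-2}(|h|\wedge1)|G|$. Their integrals are controlled by (20) and (22).

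By Lemma 1 and (18), the first integrates to $\mathfrak I\chi(\cdot,z)(x)+O(\delta_n^2r^{-2})$. Also,
$$|\mathfrak I(\zeta^2\chi_{kl})-\zeta^2\mathfrak I\chi_{kl}|\le C\|\chi_{kl}\|_{C^1}.$$
Thus, by (17), the terms $\Theta_{kl}$ cancel when we add (23). The integral in (16) is therefore at most
$$\tfrac12\eta^2\zeta^2\sum_ka(k)^2g_{kk}+\frac{C\eta S^2+C'}r+\frac{C'\delta_n^2}{r^3}. \tag{24}$$

*Step 4: the sign of the main term.* Direct differentiation gives $g_{kk}=-r^{-1}\theta(2^kr)^2t_k$, where
$$t_k:=\langle\xi_k,z/r\rangle^2\bigl(1-3\langle w_k,z/r\rangle^2\bigr).$$
The sequence $t_k$ is bounded and periodic, with mean at least $1/(4m)$ by (9). The weights $a(k)^2\theta(2^kr)^2$ have total variation $O(a(N)^2)$, and their sum is at least $c\Lambda(N)-C$. Since $a(N)^2=\Lambda(N)/N$, summation by parts gives
$$\sum_ka(k)^2g_{kk}\le-r^{-1}\bigl(c\Lambda(N)-C\bigr).$$
The first term in (24) is thus at most $r^{-1}(C-cS^2)$. For small $\eta$ it absorbs $r^{-1}C\eta S^2$, and (19) follows. ∎

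### 5.3 Separation

We now fix $\eta$ as in Lemmas 4 and 5.

**Lemma 6.** *Suppose that (D) fails. Let $O\subset\mathscr K_+$ be compact, $R_0>0$, and $0<s<T$. Then*
$$\lim_{r\downarrow0}\,\limsup_{n\to\infty}\,\sup\,\mathbb P\Bigl(\inf_{s\le t\le T}|Z^n_t|\le r\Bigr)=0,$$
*where the supremum is over initial states with $X^n_0\in O$ and $|Y^n_0|\le R_0$. The same holds for $n=\infty$, without the limit superior, if the supremum is restricted to $X_0\ne Y_0$.*

*Proof.* Let $O'\subset\mathscr K_+$ be a compact neighborhood of $O$, and let $\tau_0$ be the exit time of $X^n$ from $O'$. Define
$$r_n^-:=\frac{\delta_n}{\bar a_n(\log n)^{1/4}},\qquad r_n^+:=\frac{\delta_n}{\bar a_n(\log n)^{1/8}}.$$
Since $\bar a_n$ grows at most like a power of $\log n$, we have $\varepsilon_n=o(r_n^-)$.

*Step 1: the service noise creates a gap.* Let $\tau_1:=\tau_0\wedge\inf\{t:|Z^n_t|\ge r_n^+\}$. Apply (16) to $|z|^2$. The integral is nonnegative, and the departures contribute at least $c\delta_n^2$. By (14), before $\tau_1$ and for large $n$,
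$$\mathscr G_n|z|^2\ge c\delta_n^2-Cr_n^+(r_n^++\delta_n\bar a_n)\ge c\delta_n^2/2.$$
If $\tau_1>0$, then $|Z^n_{\tau_1}|\le2r_n^+$. Dynkin's formula gives
$$\mathbb E\tau_1\le C(r_n^+/\delta_n)^2\to0.$$

*Step 2: the arrivals amplify the gap.* There is $r_0\in(0,1)$ such that, for large $n$,
$$\mathscr G_nV\le-c\,\Lambda(N(|z|))\,V\qquad\text{if }x\in O'\text{ and }r_n^-\le|z|\le r_0. \tag{25}$$
Indeed, $\zeta$ is bounded below on $O'$. If $|z|\ge\delta_n\bar a_n$, the last parenthesis in (19) is at most $3$, while $\Lambda(N(|z|))$ is large. If $r_n^-\le|z|<\delta_n\bar a_n$, the parenthesis is at most $3\bar a_n^2\sqrt{\log n}$. In this range $N(|z|)\ge c\log n$, so doubling gives $\Lambda(N(|z|))\ge c\,\bar a_n^2\log n$.

Fix $r_1\le r_0$, and let
$$\tau_2:=\tau_0\wedge\inf\{t\ge\tau_1:|Z_t^n|\notin(r_n^-,r_1)\}.$$
Between $\tau_1$ and $\tau_2$, the process $V(X^n,Z^n)$ is a positive supermartingale. Hence
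$$\mathbb P\bigl(\tau_2<\tau_0,\ |Z^n_{\tau_2}|\le r_n^-\bigr)\le4r_n^-/r_n^+\to0.$$

Since (D) fails, the function
$$F(y):=-\int_y^\infty\frac{dw}{w\,\Lambda(N(1/w))}$$
is finite. It is negative, increasing and concave, and $F(\infty)=0$. Concavity, (25) and doubling give $\mathscr G_nF(V)\le F'(V)\mathscr G_nV\le-c$ between $\tau_1$ and $\tau_2$. If $\tau_2>\tau_1$, then $|Z^n|\le2r_1$ on $[\tau_1,\tau_2]$. Therefore
$$\mathbb E(\tau_2-\tau_1)\le C\,\bigl|F\bigl(1/(4r_1)\bigr)\bigr|,$$
with $C$ independent of $r_1$.

*Step 3: the gap persists.* Fix $r<r_1$ and $R$. For large $n$, (19) gives $\mathscr G_nV\le C_RV$ whenever $x,y\in\mathscr B_R$ and $|z|\ge r$, with $C_R$ independent of $r$. Starting from $|z|\ge r_1$, the probability of reaching $|z|\le r$ within time $T$, before either system leaves $\mathscr B_R$, is thus at most $4\mathrm e^{C_RT}r/r_1$.

Combining the three steps, the probability in the lemma is at most
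$$\begin{aligned}
&\mathbb P(\tau_0\le s)+\mathbb P\Bigl(\sup_{t\le T}|X_t^n|\vee|Y_t^n|\ge R\Bigr)\\
&\qquad+\frac Cs\,\bigl|F\bigl(1/(4r_1)\bigr)\bigr|+\frac{4\mathrm e^{C_RT}r}{r_1}+o(1).
\end{aligned}$$
Decreasing $s$ only enlarges the event in the lemma. By (7), we may therefore make the first two terms small by choosing $s$ small and $R$ large. We then choose $r_1$ small, and finally $r$.

For $n=\infty$, the bounds (7) hold by the same proof. Omit Step 1, take $\tau_1=0$, replace $r_n^+$ by $|Z_0|>0$, and let the lower level $r_n^-$ decrease to zero. ∎

**Theorem 3.** *Assume that $m\ge3$, that $\gamma_i\ne\mu_i$ for at least two classes, and that (D) fails. Then every control which is Lipschitz on bounded subsets of $\mathscr K_+$ is a uniform limit of $\omega$-continuous controls $v$ with the following properties.*

(a) *Under (A3), let the policies implement $v$ and let $X^n_0=Y^n_0\to x\in\mathbb R^m$. For any limit point $(X,Y)$ of the twin systems, set*
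$$\tau_+:=\inf\{t:X_t\in\mathscr K_+\text{ or }Y_t\in\mathscr K_+\}.$$
*Then, almost surely, $X_t=Y_t$ for all $t\le\tau_+$, and $X_t\ne Y_t$ for all $t>\tau_+$. If $x\in\mathscr K_+$ and $0<s<T$, then*
$$\lim_{r\downarrow0}\liminf_{n\to\infty}\,\mathbb P\Bigl(\inf_{s\le t\le T}|X^n_t-Y^n_t|>r\Bigr)=1. \tag{26}$$

(b) *Under (A1) and (A2) alone, equation (1) has no strong solution from any $x\in\mathscr K_+$.*

*Proof.* Mixing the given control with a small multiple of $e/m$, we may assume that its coordinates are bounded away from zero. Call it $v_0$, and define $v$ by (13) with $\eta$ small.

(a) Equation (26) follows directly from Lemma 6. By Theorem 1, $X$ and $Y$ solve the same linear equation before $\tau_+$. Since $X-Y$ is continuous, they agree on $[0,\tau_+]$.

Take rational numbers $0\le t_0<t_1<T$. Apply Lemma 6 after time $t_0$, using the Markov property of the twin systems. By the portmanteau theorem,
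$$\mathbb P\Bigl(X_{t_0}\in\operatorname{int}O,\ |Y_{t_0}|<R_0,\ \inf_{t_1\le t\le T}|X_t-Y_t|=0\Bigr)=0$$
for every compact $O\subset\mathscr K_+$ and every $R_0$. The same holds with $X$ and $Y$ interchanged. If $t>\tau_+$, right continuity provides a rational $t_0<t$ at which $X$ or $Y$ lies in the open set $\mathscr K_+$. Taking a countable union of null events proves the claim.

(b) Let $y_j\to x$ with $y_j\ne x$. The drift is continuous with linear growth. The usual tightness argument for Lipschitz approximations therefore gives pairs of solutions with common noise started at $(x,y_j)$. A subsequence converges in law to a pair $(X,Y)$ started at $(x,x)$. By Lemma 6 with $n=\infty$, almost surely $X_t\ne Y_t$ for all $t>0$.

The noise is a functional of the solution, so their joint law is unique. If one solution had the form $\Psi(L)$, then every solution would equal $\Psi(L)$ almost surely. This contradicts $X\ne Y$. ∎

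Theorems 2 and 3 and Proposition 1 combine as follows.

**Corollary 1.** *Assume (A1)–(A3) and $m\ge3$, and let $\omega$ be as in Definition 2. The service noise is negligible under every $\omega$-continuous control if and only if (D) holds or $\gamma_i\ne\mu_i$ for at most one class.*

The proofs also apply to drifts that do not come from a queue.

**Corollary 2.** *Assume (A2) and $m\ge2$, and let $\omega$ be as in Definition 2. The equation $dX_t=b(X_t)\,dt+dL_t$ has a pathwise unique strong solution, for every starting point and every bounded $\omega$-continuous $b$, if and only if (D) holds.*

*Proof.* The proof of Theorem 2 uses only (8), so it gives sufficiency. For necessity, take $b_0=0$ and any plane $E$ in (12). The resulting $b$ is bounded and $\omega$-continuous. For $n=\infty$, the proofs of (14), Lemmas 5 and 6, and Theorem 3(b) use (12) but not the representation $b=b_v$. ∎

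## 6 Concluding remarks

Under the controls of Theorem 3, each queue separately still converges to the weak solution of (1), by Theorem 1. The amplification appears only when the arrivals are held fixed, as in a simulation driven by a recorded arrival trace. These controls oscillate at all scales. Theorem 2 shows that priority and threshold policies do not produce the effect on finite time horizons.

Three questions are not settled here. For two classes, Theorem 2 and Proposition 1 apply, but the control acts in a single direction and the construction of Section 5 is unavailable. We have not shown that the limit of the twin systems in Theorem 3 is unique; the natural candidate is a pair of solutions that are conditionally independent given $L$. Finally, our queueing results concern batch Poisson input, and renewal input would require an additional corrector for the age processes.

## References

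1. A. Arapostathis, H. Hmedi, G. Pang, N. Sandrić. Uniform polynomial rates of convergence for a class of Lévy-driven controlled SDEs arising in multiclass many-server queues. In *Modeling, Stochastic Control, Optimization, and Applications*, Springer, 2019.
2. A. Arapostathis, G. Pang, N. Sandrić. Ergodicity of a Lévy-driven SDE arising from multiclass many-server queues. *Ann. Appl. Probab.* 29 (2019).
3. P. H. Baxendale, D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80 (1988).
4. D. Bernard, K. Gawędzki, A. Kupiainen. Slow modes in passive advection. *J. Stat. Phys.* 90 (1998).
5. Z.-Q. Chen, X. Zhang, G. Zhao. Well-posedness of supercritical SDE driven by Lévy processes with irregular drifts. arXiv:1709.04632.
6. S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
7. E. Hess-Childs, K. Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.
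8. P. Jin. On weak solutions of SDEs with singular time-dependent drift and driven by stable processes. *Stoch. Dyn.* 18 (2018).
9. X. Jin, G. Pang, Q. Pei, L. Xu. Many-server queues with heavy-tailed batch arrivals and reneging. arXiv:2612.05182.
10. N. V. Krylov, M. Röckner. Strong solutions of stochastic equations with singular time dependent drift. *Probab. Theory Related Fields* 131 (2005).
11. T. G. Kurtz. Weak and strong solutions of general stochastic models. *Electron. Commun. Probab.* 19 (2014).
12. Y. Le Jan, O. Raimond. Integration of Brownian vector fields. *Ann. Probab.* 30 (2002).
13. G. Pang, W. Whitt. Continuity of a queueing integral representation in the $M_1$ topology. *Ann. Appl. Probab.* 20 (2010).
14. G. C. Papanicolaou, D. W. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*, 1977.
15. E. Priola. Pathwise uniqueness for singular SDEs driven by stable processes. *Osaka J. Math.* 49 (2012).
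16. A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Mat. Sb.* 111 (1980).
17. X. Zhang. Stochastic differential equations with Sobolev drifts and driven by $\alpha$-stable processes. *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).
18. A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Mat. Sb.* 93 (1974).
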